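\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\key}{\mathrm{key}}
\newcommand{\ptr}{\mathrm{ptr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}

\title{A Nearly Logarithmic Round Lower Bound for\\
Non-Metric Facility Location by Broadcast and Dissemination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In distributed \textit{facility location}, facilities and clients form the two
sides of an $n$-node complete bipartite network, and each connection cost is
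known to both of its endpoints. Hegeman and Pemmaraju (DISC 2013) approximated
the metric problem within a constant factor in expected $O((\log\log n)^3)$
rounds. They asked whether $\mathrm{poly}(\log\log n)$ rounds also suffice for a
logarithmic approximation of the \textit{non-metric} problem. Their algorithm is
built from broadcast and from a primitive that delivers the union of many
overlapping message sets to everyone. We show that the answer is no for every
algorithm that communicates only in these ways, even if the primitive takes one
round. Suppose that nodes may submit any number of $B$-bit words,
$B\ge\log n$, to channels that discard duplicates and publish their smallest
words, at most $nB$ in total per round. Then a randomized $\alpha$-approximation
needs $\Omega(\log n/\log(\alpha B))-O(1)$ rounds. The bound holds for unit-cost
set cover, where it is tight when $\alpha$ and $B$ are large enough
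polylogarithms. It also shows that a polylogarithmic approximation of minimum
dominating set needs $\Omega(\log n/\log\log n)$ rounds in the broadcast
congested clique with polylogarithmic bandwidth. Algorithms with unrestricted
point-to-point messages are not covered. The proof uses two techniques. (i) We
charge a group of clients only for the words that other groups do not duplicate.
(ii) To handle inputs shared by two speakers, we re-randomize the input of one
facility while keeping the whole transcript fixed.
\end{abstract}

\section{Introduction}

This paper concerns the limits of ``super-fast'' algorithms on networks of
diameter one or two. Distance is no obstacle on such networks, so locality lower
bounds such as those of \cite{KMW} do not apply. Many problems there can be
solved in very few rounds by repeating a simple pattern: select a near-linear
amount of information, make it known to all nodes, and use it to shrink the
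problem. We show that for non-metric facility location this pattern must be
repeated almost logarithmically many times.

An instance of \textit{facility location} has a set $\mathcal{F}$ of $n_f$
facilities, a set $\mathcal{C}$ of $n_c$ clients, opening costs $f_x\ge0$, and
connection costs $D(x,y)\ge0$. A solution is a nonempty set
$F\subseteq\mathcal{F}$, and its cost is
$\sum_{x\in F}f_x+\sum_{y\in\mathcal{C}}\min_{x\in F}D(x,y)$. We write $OPT$ for
the least cost and put $n=n_f+n_c$. Initially $f_x$ is known to $x$, and
$D(x,y)$ is known to both $x$ and $y$. We say that $x$ \textit{covers} $y$ if
$D(x,y)=0$. In a \textit{set cover instance}, all opening costs are $1$, all
connection costs are $0$ or $n$, and every client is covered by some facility.

The metric problem, in which $D$ obeys the triangle inequality, has very fast
$O(1)$-approximations. On a clique, Berns, Hegeman and Pemmaraju \cite{BHP} used
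expected $O(\log\log n)$ rounds, and the ruling set algorithm of Cambus et
al.~\cite{CKPU} brings this down to $O(1)$. On the complete bipartite network,
Hegeman and Pemmaraju \cite{HP} used expected $O((\log\log n)^3)$ rounds. Their
main tool is \textit{Message Dissemination with Duplicates} (MDD): the clients
hold overlapping subsets of $n_f$ messages, and all must learn the union. For the
non-metric problem, logarithmic approximations are known in polylogarithmically
many rounds \cite{MW,PP}. The paper \cite{HP} closes by asking whether
$\mathrm{poly}(\log\log n)$ rounds suffice, on cliques and on complete bipartite
networks. We answer this question for the following class of algorithms.

\begin{quote}
\textbf{$B$-Dissemination Algorithms.}\\
Let $B\ge\log n$ be an integer, and call a $B$-bit string a \textit{word}. Each
round has a list of \textit{channels} $c$, with positive integer capacities $k_c$
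such that $\sum_c k_c\le nB$. The list may depend on the words delivered so far.
All nodes simultaneously submit arbitrary sets of words to the channels. Channel
$c$ then delivers to every node the $k_c$ lexicographically smallest distinct
words submitted to it, or all of them if there are fewer. Nodes have unlimited
computational power and both shared and private randomness. At the end, each
facility decides whether to open.
\end{quote}

With one channel per sender we obtain the \textit{broadcast congested clique}
with bandwidth $B$. A channel of capacity $n_f$ solves MDD in one round, and a
larger one gathers any $nB$ words at a leader, however unevenly they are held.
With one channel per receiver, every node can send a different word to every
other node, provided that each receiver keeps only the $B$ smallest. The
algorithm of \cite{HP} belongs to this class, with $B=O(\log n)$, once its MDD
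subroutine is replaced by a channel and its final vote is collected as a set of
vetoes.

Our main result (Theorem~\ref{thm:main}) is that, for $n_f=n_c$, a
$B$-dissemination algorithm that returns an $\alpha$-approximation with
probability at least $1/10$ needs more than
\[
\frac{\log n}{220\log\lceil\alpha B\rceil}-2
\]
rounds, even on set cover instances. For polylogarithmic $\alpha$ and $B$ this is
$\Omega(\log n/\log\log n)$. With polylogarithmic $B$ and a constant number of
rounds, the ratio must be $n^{\Omega(1)}$. The same bound holds on cliques and
for minimum dominating set (Corollary~\ref{cor:clique}). We do not settle the
question of \cite{HP} for unrestricted $\mathcal{CONGEST}$ algorithms. On the
clique, lower bounds against such algorithms would imply new circuit lower bounds
\cite{DKO}.

The closest earlier results are for models in which each set--element incidence
has a single owner. Chakrabarti and Wirth \cite{CW} proved a trade-off between
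passes and approximation for streaming set cover in space $\tilde O(n_c)$. Assadi
and Khanna \cite{AK} proved round lower bounds for maximum coverage when the sets
are partitioned among machines. Recently, Assadi and Sundaresan \cite{AS} showed
that a polylogarithmic approximation of set cover in $p$ passes needs space
$\tilde\Omega(n_f n_c^{1/p})$. In our setting, these models correspond to
algorithms in which only facilities speak, and we claim no novelty for that case.
Letting both endpoints speak can change a problem completely: it allows a
spanning forest to be found in one round with polylogarithmic bandwidth
\cite{AGM}. For this two-sided setting, Assadi, Kol and Zhang \cite{AKZ} proved
$\Omega(\log\log n)$ round bounds for maximal independent set and matching, with
polylogarithmic bandwidth per node. We know of no published super-constant lower
bound for a logarithmic approximation of set cover or dominating set in the
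broadcast congested clique.

\subsection{Overview of Technical Contributions}

\textbf{Overview of the one-sided argument.} As in \cite{CW}, our instances
encode a chain of pointers. The facilities form $L$ layers, with one special
facility in each. A special facility covers all clients that its predecessors
left uncovered, except those described by a pointer buried in its input. The next
special facility looks like any other until that pointer is known. If only
facilities speak, an induction in the style of Nisan and Wigderson \cite{NW}
shows that each round exposes at most one link of the chain.

\textbf{Challenges when both sides speak.} That induction needs the layers to
remain independent given the transcript. A client sees part of every layer, so
its messages destroy this independence. Splitting the nodes between two parties
does not help either. Each party could cover its own clients optimally, and the
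union would be a $2$-approximation. There is a further difficulty. Planting a link
means conditioning on an event of super-polynomially small probability, so it is
not enough that the layers be \textit{nearly} independent. We address these
problems as follows.

\begin{itemize}
\item\textbf{Charging only unduplicated words.} Each link is visible only to a
few groups of clients, selected at random. Once the submissions of the other
groups are fixed, a group matters only through the words that it alone submits.
Each word is charged to at most one group. A typical group therefore contributes
far less than one bit per facility, even though it may submit any number of
words.

\item\textbf{Re-randomizing a facility under a fixed transcript.} We plant a link
by resampling the input of a random facility, one piece at a time, subject only
to that facility's own messages. The clients' messages are repaired by changing
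other facilities, with a disjoint reserve of facilities for each group of
clients. The weight of a repair then factors exactly over the groups. As a
result, the rare event is paid for by a \textit{sum} of small per-group terms
instead of their product.
\end{itemize}

The resampling is a Gibbs sweep with Metropolis weights (see \cite{LP}). The idea
of averaging a small amount of communication from one side over many players on
the other appears in \cite{AKO,AKZ}.

To summarize, we reduce a hidden-chain problem to facility location
(Section~\ref{sec:chain}), put dissemination algorithms into a normal form
(Section~\ref{sec:normal}), and show that each step of the normal form exposes at
most one link (Section~\ref{sec:link}). Section~\ref{sec:upper} checks that known
sampling ideas match the bound on set cover instances.

\section{Reduction from a Hidden-Chain Problem}
\label{sec:chain}

In this section we define input distributions $\cD_0,\dots,\cD_L$ and show that
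an $\alpha$-approximation distinguishes the last two. Logarithms written $\log$
are binary, and $[k]=\{1,\dots,k\}$.

\subsection{Construction}

Let $n\ge4$ be even, $\alpha\ge1$ and $B\ge\log n$. Put
\[
W=\lceil\alpha B\rceil,\qquad L=\left\lfloor\frac{\log n}{110\log W}\right\rfloor .
\]
The claimed lower bound is negative if $L<4$, so we assume $L\ge4$. Then
\begin{equation}\label{eq:sizes}
n\ge W^{110L}\ge W^{440}\qquad\text{and}\qquad 440\le110L\le\log n\le B\le W .
\end{equation}
The remaining parameters are
\[
m=\lfloor n/(4L)\rfloor,\qquad r=W^3,\qquad \ell=W^{20},\qquad q=W^{24},\qquad G=W^{79}.
\]

\paragraph{Tables.} An \textit{address} is a pair $(g,u)\in Y:=[G]\times[q]$,
with \textit{group} $g$ and \textit{key} $u$. A \textit{slot} holds a key in
$[q]$ and a \textit{pointer} in $Y$. A \textit{cell} is a sequence of $\ell$
slots, and $\Sigma$ denotes the set of possible cells. The input consists of a
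vector $p_0\in Y^r$ and tables $X_1,\dots,X_L$. Table $X_j$ has a cell
$X_j[i,z,g]$ for every \textit{row} $i\in[m]$, \textit{track} $z\in[r]$ and group
$g\in[G]$.

\paragraph{The instance.} There is a client $(z,a_1,\dots,a_L)$ for every
$z\in[r]$ and all addresses $a_j=(g_j,u_j)\in Y$. There is a \textit{root}
facility, and a facility $(j,i)$ for every \textit{layer} $j\in[L]$ and row
$i\in[m]$. The client $(z,a_1,\dots,a_L)$ is covered
\begin{itemize}
\item by the root, if $a_1\ne p_0(z)$;
\item by $(j,i)$ with $j<L$, if some slot of $X_j[i,z,g_j]$ has key $u_j$ and a
pointer other than $a_{j+1}$;
\item by $(L,i)$, if some slot of $X_L[i,z,g_L]$ has key $u_L$.
\end{itemize}
These clients number $W^{3+103L}<n/4-1$. We now add \textit{padding nodes}. Each
client gets a private facility that covers it. We then add facilities and clients
until $n_f=n_c=n/2$, and let every facility cover every added client. All other
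connection costs are $n$, and all opening costs are $1$. This is a set cover
instance, and the inputs of the padding nodes are constants.

\paragraph{The distributions.} Under $\cD_0$, the vector $p_0$ and all cells are
independent and uniform. A sample of $\cD_k$ comes with vectors
$p_0,\dots,p_k\in Y^r$. To obtain $\cD_{k+1}$ from it, write
$p_k(z)=(g(z),u(z))$ and \textit{plant a link} as follows.
\begin{enumerate}
\item Choose a row $i\in[m]$ and a slot number $b\in[\ell]$ uniformly.
\item For every $z$, overwrite the key in slot $b$ of $X_{k+1}[i,z,g(z)]$ with
$u(z)$.
\item Let $p_{k+1}(z)$ be the pointer in that slot.
\end{enumerate}
Under $\cD_k$, the tables $X_{k+1},\dots,X_L$ are still uniform and independent
of everything else.

\subsection{Analysis}

\begin{lemma}\label{lem:yes}
Under $\cD_L$ we always have $OPT\le L+1$, and hence $\alpha\cdot OPT\le W$.
\end{lemma}
\begin{proof}
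Open the root and the $L$ planted rows. For a client $(z,a_1,\dots,a_L)$, let $j$
be the least index with $a_j\ne p_{j-1}(z)$. If $j=1$, the root covers the
client. If $j>1$, the planted slot of layer $j-1$ on track $z$ matches $a_{j-1}$
and has pointer $p_{j-1}(z)\ne a_j$, so its row covers the client. If there is no
such $j$, the planted row of layer $L$ covers it. Finally, $L+1\le B$ by
\eqref{eq:sizes}.
\end{proof}

\begin{lemma}\label{lem:no}
Under $\cD_{L-1}$ we have $OPT>W$ with probability at least $0.99$.
\end{lemma}
\begin{proof}
Consider the $r$ \textit{core} clients $(z,p_0(z),\dots,p_{L-1}(z))$. Neither the
root nor a planted slot covers any of them. Condition on $p_0,\dots,p_{L-1}$ and
on the planted positions. All other slots remain independent and uniform. So a
facility $(j,i)$ covers each core client with probability at most $\ell/q$,
independently over the tracks. It covers $2B$ or more of them with probability at
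most $(r\ell/q)^{2B}=W^{-2B}\le n^{-2}$. A padding facility covers at most one
core client. Thus, with probability at least $1-1/n$, no facility covers $2B$
core clients. In that case every solution either pays a connection cost $n>W$ or
opens at least $r/(2B)>W$ facilities.
\end{proof}

\section{A Normal Form for Dissemination}
\label{sec:normal}

Fix a deterministic $B$-dissemination algorithm with at most $L/2$ rounds. The
submissions of a node are a function of its input and the words delivered so far.
We extend this function arbitrarily to combinations that never occur. In this
section we replace the algorithm by a protocol that reveals more but is easier to
analyze.

\subsection{Protocol}

We divide the nodes into \textit{teams}. The \textit{root team} consists of the
root and all padding nodes, and its input is $p_0$. \textit{Layer team} $j$
consists of the facilities $(j,i)$, and its input is $X_j$. \textit{Track team}
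$z$ consists of the clients $(z,a_1,\dots,a_L)$, and its input is $p_0(z)$
together with all cells on track $z$. A team's input determines the inputs of its
members.

In a given round, the \textit{shortlist} of a team for channel $c$ consists of
the $k_c$ smallest distinct words that its members submit to $c$, or all of them
if there are fewer. Each round becomes two \textit{steps}.

\paragraph{Counting step.} For every $j\in[L]$ and $g\in[G]$, track team $z$
announces the number $\kappa(z,j,g)$ of \textit{$(j,g)$-exclusive} pairs $(c,w)$.
A pair is $(j,g)$-exclusive if $w$ is on the team's shortlist for $c$, and every
member that submitted $w$ to $c$ has $g_j=g$. The other teams are silent.

\paragraph{Listing step.} Every team announces its shortlists. For each word on
each of its shortlists, a layer team also names the least row that submitted the
word to that channel.

\medskip
The shortlists determine the delivered words. Hence each team's message is a
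function of its input and the \textit{history}, meaning the messages of all
earlier steps. We append silent steps until there are $L$ steps, and write
$\tau_k$ for the transcript of the first $k$.

\subsection{Analysis}

Put $V=6rnB^2$. Since $m\ge n/(5L)$, \eqref{eq:sizes} gives
\begin{equation}\label{eq:volume}
LrV/m\le30L^2W^8\le W^{10}.
\end{equation}

\begin{lemma}\label{lem:normal}
For every step and every history of that step, the following hold.
\begin{enumerate}
\item[(P1)] The messages of the step take at most $2^V$ values jointly.
\item[(P2)] The set of tables on which a layer team sends a given message is a
Cartesian product over the rows.
\item[(P3)] There are \emph{allowances} $\lambda(z,j,g)\ge0$, determined by the
history, with $\sum_g\lambda(z,j,g)\le V$ for all $z$ and $j$, and with this
property. Fix the input of track team $z$ outside the cells $X_j[\cdot,z,g]$.
Then the completions consistent with the team's earlier messages produce at most
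$2^{\lambda(z,j,g)}$ different messages of the team in this step.
\end{enumerate}
\end{lemma}
\begin{proof}
Silent steps are trivial. In a counting step, a track team's message has at most
$3BLG$ bits, since each count is at most $nB$. Take $\lambda(z,j,g)=3BLG$. Then
(P1) and (P3) hold because $3BLG^2\le n$ by \eqref{eq:sizes}, and (P2) is
trivial.

In a listing step, each of the $L+1+r\le2r$ teams fills at most $nB$ positions,
each with a word or a blank, and possibly a row. This takes at most $3nB^2$ bits
per team, which proves (P1).

A layer team sends a given message exactly when every row $i$ meets three
conditions on every channel $c$. First, it submits each listed word for which it
is named. Second, it submits no listed word for which a later row is named.
Third, it submits an unlisted word only if the list has $k_c$ words and all of
them are smaller. Each condition involves row $i$ alone, which proves (P2).

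For (P3), a client with $g_j\ne g$ does not see $X_j[\cdot,z,g]$, so its
submissions are fixed. The shortlist for $c$ consists of the $k_c$ smallest words
among these fixed submissions and the $(j,g)$-exclusive words for $c$. The
message is therefore determined by the set of exclusive pairs, whose size
$\kappa(z,j,g)$ was announced in the preceding step. There are at most
$nB\cdot2^B\le2^{3B}$ possible pairs, so $\lambda(z,j,g)=3B\kappa(z,j,g)$
suffices. For fixed $z$ and $j$, a pair is exclusive for at most one $g$. Hence
$\sum_g\lambda(z,j,g)\le3nB^2\le V$.
\end{proof}

\section{Hiding the Chain One Link at a Time}
\label{sec:link}

We write $\TV$ for total variation distance, $\KL$ for relative entropy in nats,
and $\|\nu\|$ for the total mass of a nonnegative measure $\nu$. We use the chain
rule for $\KL$ and Pinsker's inequality $\TV\le\sqrt{\KL/2}$. We also use
\textit{superadditivity}: if $Q$ is a product distribution, then
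$\KL(P\|Q)\ge\sum_i\KL(P_i\|Q_i)$ (see \cite{CT}). Finally, if $\nu$ lies
pointwise below two distributions, then their distance is at most $1-\|\nu\|$.

For $k<L$, call $p_k$ \textit{$\varepsilon$-hidden} if the law of
$(\tau_k,X_{k+1},p_k)$ under $\cD_k$ is within distance $\varepsilon$ of some law
in which $p_k$ is uniform and independent of $(\tau_k,X_{k+1})$. Clearly $p_0$ is
$0$-hidden. We will show that this property passes from $p_k$ to $p_{k+1}$ with
an additive loss of $4/W$.

\subsection{Resampling Procedure}

Fix $k<L$. Write $\tau=\tau_{k+1}$ and $p_k(z)=(g(z),u(z))$. Probabilities refer
to $\cD_k$ unless we say otherwise.

\paragraph{The selected cells.} Let $Z$ be the $m\times r$ array of cells
$Z[i,z]=X_{k+1}[i,z,g(z)]$. Let $O$ consist of $p_0,\dots,p_k$ and all other
cells of all tables. Given $O$, the array $Z$ is uniform. By (P2), for each
possible pair $(O,\tau)$ there are sets $\cA_i\subseteq\Sigma^r$ and
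$\cB_z\subseteq\Sigma^m$ such that $Z$ produces $\tau$ if and only if
\begin{equation}\label{eq:consistent}
Z[i,\cdot]\in\cA_i\ \text{ for all } i\qquad\text{and}\qquad
Z[\cdot,z]\in\cB_z\ \text{ for all } z .
\end{equation}
The \textit{row conditions} $\cA_i$ say that layer team $k+1$ sends its messages
in $\tau$. The \textit{column condition} $\cB_z$ says the same of track team $z$.

The message of layer team $k+1$ in step $k+1$ is a function of
$(\tau_k,X_{k+1})$. Therefore \textit{the sets $\cA_i$ are determined by
$(\tau_k,X_{k+1},g)$, without reference to $u$.} We make no such claim for the
sets $\cB_z$.

Let $K$ be the sum of the allowances $\lambda(z,k+1,g(z))$ over all tracks and
over the first $k+1$ steps. It is determined by $(\tau_k,g)$. Put
\[
K_0=m/W^{68}\ge2,\qquad \eta=\sqrt{2rK_0/m}\le W^{-32},\qquad \Delta_0=W^{11},
\]
and let $\cG$ be the event $K\le K_0$.

\paragraph{Reserves.} Independently of the input, choose a uniform row $i$. Then
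choose disjoint sets $R_1,\dots,R_r\subseteq[m]\setminus\{i\}$, each of size
$\lceil m/r\rceil-1$, uniformly at random. Put $s=Z[i,\cdot]$ and $\cA=\cA_i$,
and define the \textit{view}
\[
\omega=\Bigl(O,\ \tau,\ i,\ R_1,\dots,R_r,\
\bigl(Z[i',z]:z\in[r],\ i'\notin R_z\cup\{i\}\bigr)\Bigr).
\]
The view omits row $i$ and, in each row of $R_z$, only the cell on track $z$. For
$\sigma\in\Sigma$, let $\varphi_z(\sigma)$ be the number of ways to fill the
omitted cells of $R_z$ so that these rows meet their row conditions and column
$z$, with $\sigma$ in row $i$, lies in $\cB_z$. The function $\varphi_z$ is
determined by $\omega$. Since the reserves are disjoint, \eqref{eq:consistent}
shows that the joint law of $(\omega,s)$ has the form
\begin{equation}\label{eq:factor}
P(\omega,s)=c(\omega)\,\one[s\in\cA]\prod_{z=1}^r\varphi_z(s_z).
\end{equation}

Let $\key_b(s)\in[q]^r$ and $\ptr_b(s)\in Y^r$ be the keys and pointers in slot
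$b$ of the cells of $s$. Under $\cD_{k+1}$ we define $\omega$ and $s$ in the same
way, with $i$ the planted row and $b$ the planted slot number. Then
$p_{k+1}=\ptr_b(s)$. Overwriting independent uniform keys is the same as
conditioning on them, so the law of $(\omega,b,s)$ under $\cD_{k+1}$ is
\begin{equation}\label{eq:planted}
P'(\omega,b,s)=\frac{q^r}{\ell}\,\one[\key_b(s)=u]\,P(\omega,s).
\end{equation}

\paragraph{The sweep.} For $s\in\cA$, the \textit{$z$-line} through $s$ is the
set of $\sigma\in\Sigma$ such that $s$ stays in $\cA$ when $s_z$ is replaced by
$\sigma$. Let $\Gamma_z$ be the Markov kernel on $\cA$ that replaces $s_z$ by a
uniform element of this line. It is symmetric, and hence doubly stochastic. The
\textit{sweep} $\Gamma=\Gamma_1\Gamma_2\cdots\Gamma_r$ resamples each cell once.
It ignores the column conditions. To account for them, we give a move from $s$ to
$s'$ the weights
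\[
\theta_z(s,s')=\min\{1,\ \varphi_z(s'_z)/\varphi_z(s_z)\},
\]
which are defined whenever $P(\omega,s)>0$. Below, sums weighted by
$P(\omega,s)$ range over such $s$.

\subsection{Analysis}

We first show that the column conditions have little effect on a typical row.

\begin{lemma}\label{lem:influence}
Fix $J\subseteq[m]\times[r]$, and let $Z_J$ be the corresponding cells of $Z$.
Condition on $O$, $\tau$ and the cells of $Z$ outside $J$. Let $P^J$ be the
conditional law of $Z_J$, and let $Q^J$ be uniform on the fillings of $J$ that
meet all row conditions. Let $P^J_{i'}$ and $Q^J_{i'}$ be their marginals on row
$i'$. Then
\[
\sum_{i'}\E\bigl[\one_{\cG}\,\KL(P^J_{i'}\|Q^J_{i'})\bigr]\le K_0 .
\]
\end{lemma}
\begin{proof}
Fix $O$ and the cells outside $J$. Let $\mathcal{T}$ be the set of transcripts
that are produced by some filling of $J$ and have $K\le K_0$. Let $w(\tau)$ be
the fraction of fillings that meet the row conditions of $\tau$. Let $\pi(\tau)$
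be the $Q^J$-probability of the column conditions. Then $\tau$ has probability
$w(\tau)\pi(\tau)$, and $\KL(P^J\|Q^J)=\ln(1/\pi)$. In particular,
$\E[\one_{\cG}/\pi]=\sum_{\tau\in\mathcal{T}}w(\tau)$.

This sum is the average, over fillings $\zeta$, of the number of
$\tau\in\mathcal{T}$ whose row conditions $\zeta$ meets. Fix $\zeta$ and arrange
these transcripts in a tree according to their prefixes. Given a prefix, the next
message of layer team $k+1$ is determined by $\zeta$. The next messages of the
root team and the other layer teams are determined by $O$. By (P3), the prefix
therefore has at most $\prod_z2^{\lambda(z,k+1,g(z))}$ children. It follows that
the sum of $2^{-K}$ over the leaves is at most $1$, so there are at most
$2^{K_0}$ leaves.

Thus $\E[\one_{\cG}/\pi]\le2^{K_0}$. By Jensen's inequality and $K_0\ge2$,
\[
\E\bigl[\one_{\cG}\ln(1/\pi)\bigr]
=\E\ln\bigl(\one_{\cG}/\pi+1-\one_{\cG}\bigr)\le\ln(2^{K_0}+1)\le K_0 .
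\]
Since $Q^J$ is a product over rows, superadditivity completes the proof.
\end{proof}

The next lemma says that the weighted sweep never exceeds the true distribution,
and that the weights are usually close to $1$.

\begin{lemma}\label{lem:weights}
For all $0\le z\le r$, all $\omega$ and all $s'\in\cA$,
\begin{equation}\label{eq:dom}
\sum_sP(\omega,s)\,(\Gamma_1\cdots\Gamma_z)(s,s')\prod_{y\le z}\theta_y(s,s')
\le P(\omega,s').
\end{equation}
Moreover, if $(\omega,s)\sim P$ and $s'\sim\Gamma(s,\cdot)$, then
$\E[\one_{\cG}(1-\theta_z(s,s'))]\le r\eta$ for every $z\in[r]$.
\end{lemma}
\begin{proof}
In a nonzero term of \eqref{eq:dom} we have $s'_y=s_y$ for $y>z$, and
$\varphi_y(s_y)\theta_y\le\varphi_y(s'_y)$ for $y\le z$. By \eqref{eq:factor},
the term is at most $P(\omega,s')(\Gamma_1\cdots\Gamma_z)(s,s')$. The kernel is
doubly stochastic, so summing over $s$ gives \eqref{eq:dom}.

Now consider a single move $\Gamma_z$ applied to $(\omega,s)\sim P$. Given
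$\omega$ and the cells of $s$ other than $s_z$, the old cell has a law $\rho$
proportional to $\varphi_z$ on the $z$-line. The new cell is independent of it
and has the uniform law $\upsilon$ on that line. The conditional mean of
$\theta_z$ is therefore
\[
\sum_{\sigma,\sigma'}\min\{\rho(\sigma)\upsilon(\sigma'),\,
\upsilon(\sigma)\rho(\sigma')\}
=1-\TV(\rho\otimes\upsilon,\upsilon\otimes\rho)\ge1-2\,\TV(\rho,\upsilon).
\]
For $J=(R_z\cup\{i\})\times\{z\}$, the definition of $\varphi_z$ gives
$\rho=P^J_i$, and also $\upsilon=Q^J_i$. The set $J$ is independent of the input.
Given $J$ and the input, $i$ is uniform among the $\lceil m/r\rceil$ rows of $J$.
So Lemma~\ref{lem:influence} gives
$\E[\one_{\cG}\KL(\rho\|\upsilon)]\le rK_0/m$. By Pinsker's and Jensen's
inequalities, the single move satisfies $\E[\one_{\cG}(1-\theta_z)]\le\eta$.

In the full sweep, weight the state reached just before move $z$ by
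$\theta_1\cdots\theta_{z-1}$. By \eqref{eq:dom}, the resulting measure lies below
$P$. Only move $z$ changes cell $z$, and $\cG$ is determined by $\omega$. Hence
$\E[\one_{\cG}\,\theta_1\cdots\theta_{z-1}(1-\theta_z)]\le\eta$. Summing over $z$
gives $\E[\one_{\cG}(1-\prod_y\theta_y)]\le r\eta$, and the claim follows from
$\prod_y\theta_y\le\theta_z$.
\end{proof}

Let $\Delta(\cA,s)$ be the relative entropy of $\Gamma(s,\cdot)$ with respect to
the uniform law on $\Sigma^r$. It is usually much smaller than the number of
slots in a cell.

\begin{lemma}\label{lem:entropy}
$\Prob\bigl(\cG\text{ and }\Delta(\cA,s)>\Delta_0\bigr)\le1/W+\eta$.
\end{lemma}
\begin{proof}
Put $d_{i'}=\ln(|\Sigma|^r/|\cA_{i'}|)$. By \eqref{eq:consistent}, the
probability of $\tau$ given $O$ is at most $\exp(-\sum_{i'}d_{i'})$. So
$\E\sum_{i'}d_{i'}$ is at most the entropy of $\tau$, which is at most $LV$ by
(P1). For the random row $i$, this gives $\E\,d_i\le LV/m$.

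Given $(O,\tau,i)$, let $\tilde s$ be uniform on $\cA$. The endpoints of a sweep
determine its intermediate states. Thus $\Delta(\cA,\tilde s)$ is the expected
value of $\sum_z\ln(|\Sigma|/n_z)$, where $n_z$ is the size of the line used in
move $z$. Averaged over $\tilde s$, each intermediate state is uniform on $\cA$.
At most $|\Sigma|^{r-1}$ settings of the other cells give a nonempty $z$-line, so
the mean of $|\Sigma|/n_z$ is at most $|\Sigma|^r/|\cA|$. By Jensen's inequality
and \eqref{eq:volume},
\[
\E\,\Delta(\cA,\tilde s)\le r\,\E\,d_i\le W^{10}.
\]
Markov's inequality gives $\Prob(\Delta(\cA,\tilde s)>\Delta_0)\le1/W$.

For $J=[m]\times[r]$, the laws of $s$ and $\tilde s$ given $(O,\tau,i)$ are
$P^J_i$ and $Q^J_i$. By Lemma~\ref{lem:influence} and Pinsker's inequality,
$\E[\one_{\cG}\TV(P^J_i,Q^J_i)]\le\sqrt{K_0/(2m)}\le\eta$. The lemma follows.
\end{proof}

We now steer the sweep so that it ends with prescribed keys. Although this
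multiplies probabilities by $q^r$, the law of each single cell need only be
multiplied by $q$.

\begin{lemma}\label{lem:steer}
Let $\mu$ be a distribution on $\Sigma^r$ whose relative entropy with respect to
the uniform law is at most $\Delta_0$. For all $b\in[\ell]$ and $u\in[q]^r$ there
is a nonnegative measure $\nu=\nu_{\mu,b,u}$ on $\Sigma^r$ such that
\begin{enumerate}
\item[(i)] $\nu(s')\le q^r\,\one[\key_b(s')=u]\,\mu(s')$ for all $s'$;
\item[(ii)] $\nu(\ptr_b(s')=v)\le|Y|^{-r}$ for all $v\in Y^r$;
\item[(iii)] $\nu(s'_z=\sigma)\le q\,\mu(s'_z=\sigma)$ for all $z$ and $\sigma$.
\end{enumerate}
Moreover, $\|\nu\|\le1$, and the average of $1-\|\nu\|$ over uniform $b$ and $u$
is at most $1/W$.
\end{lemma}
\begin{proof}
Start with the measure $\nu_0$ given by the right-hand side of (i). Scale down
each class $\{\ptr_b=v\}$ just enough to satisfy (ii). This ensures
$\|\nu\|\le1$. Averaged over $u$, the remaining mass is
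\[
\sum_{u,v}\min\{\mu(\key_b=u,\ \ptr_b=v),\ q^{-r}|Y|^{-r}\}=1-\delta_b,
\]
where $\delta_b$ is the distance of $(\key_b,\ptr_b)$ from uniform under $\mu$.
By superadditivity over the slots and Pinsker's inequality, the average of
$\delta_b$ over $b$ is at most $\sqrt{\Delta_0/(2\ell)}$.

Next, for $z=1,\dots,r$, scale down each class $\{s'_z=\sigma\}$ just enough to
satisfy (iii). This preserves the earlier constraints. For a given $z$ it removes
mass at most
$\sum_\sigma\bigl(\nu_0(s'_z=\sigma)-q\,\mu(s'_z=\sigma)\bigr)^+$. A term
vanishes unless $u(z)$ is the key in slot $b$ of $\sigma$. Write $\key_b^{-z}$
for the other $r-1$ keys. The average of the sum over $u$ equals
\[
\sum_\sigma\mu(s'_z=\sigma)\sum_{u'\in[q]^{r-1}}
\Bigl(\mu(\key_b^{-z}=u'\mid s'_z=\sigma)-q^{-(r-1)}\Bigr)^+ .
\]
This is the expected distance of $\key_b^{-z}$ from uniform, given $s'_z$. By the
chain rule, the other $r-1$ cells given $s'_z$ have expected relative entropy at
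most $\Delta_0$ with respect to the uniform law. So the average over $b$ is again
at most $\sqrt{\Delta_0/(2\ell)}$.

The total average loss is at most
$(r+1)\sqrt{\Delta_0/(2\ell)}\le2W^{-3/2}\le1/W$.
\end{proof}

We can now plant a link.

\begin{lemma}\label{lem:link}
Suppose that $p_k$ is $\varepsilon$-hidden. Then the law of $(\omega,p_{k+1})$
under $\cD_{k+1}$ is within distance $\varepsilon+4/W$ of the law of
$(\omega,U)$ under $\cD_k$, where $U$ is independent and uniform on $Y^r$.
\end{lemma}
\begin{proof}
Call $(\omega,s)$ \textit{good} if $\cG$ holds and $\Delta(\cA,s)\le\Delta_0$.
For a good pair and a slot number $b$, let $\nu$ be the measure of
Lemma~\ref{lem:steer} for $\mu=\Gamma(s,\cdot)$, this $b$, and the key vector $u$
of $p_k$. Define
\[
\xi(\omega,b,s')=\frac1\ell\sum_{s:\ (\omega,s)\text{ good}}
P(\omega,s)\,\nu(s')\prod_z\theta_z(s,s').
\]
By (i), \eqref{eq:dom} and \eqref{eq:planted}, we have $\xi\le P'$. By (ii), the
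$\xi$-mass of each value $(\omega,v)$ of $(\omega,\ptr_b(s'))$ is at most
$P(\omega)|Y|^{-r}$. So this marginal of $\xi$ lies below both laws in the
statement, and it suffices to bound $1-\|\xi\|$.

Take $(\omega,s)\sim P$ and an independent uniform $b$. Let $\Phi=1$ if $\cG$
fails, let $\Phi=1-\|\nu\|$ if the pair is good, and let $\Phi=0$ otherwise.
Since $1-\prod_z\theta_z\le\sum_z(1-\theta_z)$,
\begin{equation}\label{eq:loss}
1-\|\xi\|\le\E\,\Phi+\Prob\bigl(\cG,\ \Delta(\cA,s)>\Delta_0\bigr)
+\sum_z\E\Bigl[\one_{\text{good}}\sum_{s'}\nu(s')\bigl(1-\theta_z(s,s')\bigr)\Bigr].
\end{equation}
The second term is at most $1/W+\eta$ by Lemma~\ref{lem:entropy}. In the third
term, $\theta_z$ depends on $s'$ only through $s'_z$. So (iii) lets us replace
$\nu$ by $q\,\Gamma(s,\cdot)$, and Lemma~\ref{lem:weights} bounds the whole term
by $qr^2\eta$.

It remains to bound $\E\,\Phi$. The event $\cG$, the set $\cA$ and the row $s$
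are determined by $(\tau_k,X_{k+1},g,i)$. Hence $\Phi$ is a $[0,1]$-valued
function of $(\tau_k,X_{k+1},p_k,i,b)$, and it does not involve the column
conditions. Its definition makes sense for every $p_k\in Y^r$ as long as the pair
$(\tau_k,X_{k+1})$ can occur. For other pairs we put $\Phi=0$.

Fix $(\tau_k,X_{k+1})$, and suppose that $p_k=(g,u)$, $i$ and $b$ are independent
and uniform. By (P3) and \eqref{eq:volume},
\[
\E K\le LrV/G\le mW^{-69}=K_0/W,
\]
so $\cG$ fails with probability at most $1/W$. Given $g$ and $i$, the
distribution $\Gamma(s,\cdot)$ is fixed while $b$ and $u$ are uniform. So good
pairs contribute at most $1/W$ to the mean of $\Phi$, by Lemma~\ref{lem:steer}.
Under the true law, $(i,b)$ is independent of $(\tau_k,X_{k+1},p_k)$, and $p_k$
is $\varepsilon$-hidden. Therefore $\E\,\Phi\le\varepsilon+2/W$.

Finally, $(qr^2+1)\eta\le2W^{-2}\le1/W$. Substituting into \eqref{eq:loss} gives
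$1-\|\xi\|\le\varepsilon+4/W$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $n\ge4$ be even, $\alpha\ge1$ and $B\ge\log n$. Suppose that a $T$-round
$B$-dissemination algorithm returns an $\alpha$-approximation with probability at
least $1/10$ on every set cover instance with $n_f=n_c=n/2$. Then
\[
T>\frac{\log n}{220\log\lceil\alpha B\rceil}-2 .
\]
\end{theorem}
\begin{proof}
Suppose not. Then $L\ge2(T+2)\ge4$. Add two rounds, in which the facilities
broadcast whether they are open and the clients then broadcast whether an open
facility covers them. The delivered words now determine the cost of the solution.
Say that the algorithm \textit{accepts} if this cost is at most $W$. By
Lemmas~\ref{lem:yes} and~\ref{lem:no}, it accepts with probability at least $0.1$
under $\cD_L$ and at most $0.01$ under $\cD_{L-1}$. Fix its random bits so that
the difference remains at least $0.09$, and pass to the normal form. The laws of
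$\tau_L$ under $\cD_L$ and $\cD_{L-1}$ are then at distance at least $0.09$.

On the other hand, $p_0$ is $0$-hidden. The view $\omega$ in
Lemma~\ref{lem:link} contains $\tau_{k+1}$ and, if $k+1<L$, the table $X_{k+2}$.
By induction, $p_k$ is $(4k/W)$-hidden for every $k<L$. One more application of
the lemma, with $k=L-1$, shows that the two laws of $\tau_L$ are at distance at
most $4L/W\le4/110<0.09$. This is a contradiction.
\end{proof}

In the clique version of facility location, every node is a client and any node
may open. The definition of a dissemination algorithm is unchanged.

\begin{corollary}\label{cor:clique}
The bound of Theorem~\ref{thm:main} also holds for $B$-dissemination algorithms
for non-metric facility location on a clique, and for minimum dominating set when
each vertex knows its neighbors. In particular, a polylogarithmic approximation
of either problem needs $\Omega(\log n/\log\log n)$ rounds in the broadcast
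congested clique with polylogarithmic bandwidth.
\end{corollary}
\begin{proof}
Join each facility to the clients it covers and to all other facilities. For
facility location, use opening cost $1$, connection cost $0$ on these edges, and
connection cost $n$ between all other pairs of distinct nodes. Every node has the
same information as before. The cover in Lemma~\ref{lem:yes} is a dominating set.
A client vertex dominates at most one core client, so Lemma~\ref{lem:no} still
holds. The proof of Theorem~\ref{thm:main} now applies, with every node
broadcasting in both added rounds.
\end{proof}

\noindent\textbf{Note on expected running time.} An algorithm that is always
correct, stopped after twice its expected number of rounds, succeeds with
probability at least $1/2$. So the bound also holds, up to a factor of two, for
guarantees in expectation such as that of \cite{HP}. The constant $220$ has not
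been optimized.

\section{A Matching Algorithm for Set Cover Instances}
\label{sec:upper}

We include the following algorithm only to show that Theorem~\ref{thm:main} is
tight for set cover instances. It adapts the element sampling of Har-Peled et
al.~\cite{HIMV} and the treatment of frequent elements by Bateni, Esfandiari and
Mirrokni \cite{BEM}.

\subsection{Algorithm}

Let $\log^{10}n\le B\le n$ and $\gamma=\sqrt B$, and let $C$ be a large constant.
For each power of two $h\le n$ in parallel, run
$\lceil\log n/\log\gamma\rceil$ phases of the following form, using a channel of
capacity $\lfloor nB/(2\log n)\rfloor$.
\begin{enumerate}
\item The clients broadcast whether they are still uncovered. Let $S$ be the set
of those that are, and stop if $S$ is empty.
\item Using shared randomness, select $h$ uniform facilities, and draw a sample of
$t=\lceil Ch\gamma\log^2n\rceil$ clients from $S$, both with replacement.
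\item Each sampled client $y$ not covered by these facilities submits $(x,y)$ for
every facility $x$ that covers it.
\item Every node runs $\lceil h\ln(2\gamma)\rceil$ steps of the greedy covering
algorithm on the remaining sample, counted with multiplicity. The facilities it
picks are also selected.
\end{enumerate}
After a final broadcast, open the smallest cover found for any $h$.

\subsection{Analysis}

\begin{theorem}\label{thm:upper}
For $\log^{10}n\le B\le n$, this $B$-dissemination algorithm runs in
$O(\log n/\log B)$ rounds. On set cover instances it returns an
$O(\log n)$-approximation with probability $1-O(1/\log n)$.
\end{theorem}
\begin{proof}
Each phase takes two rounds. Consider the guess with $OPT\le h<2\,OPT$. A client
covered by $d$ facilities is missed by the random facilities with probability at
most $e^{-dh/n_f}$, and $de^{-dh/n_f}\le n_f/h$. So the expected number of
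submitted words is at most $tn_f/h=O(n\gamma\log^2n)$. The channel overflows with
probability $O(\gamma\log^3n/B)=O(1/\log^2n)$.

Suppose that it does not overflow. Since $h$ facilities can cover the sample, the
greedy steps leave at most $t/(2\gamma)$ sample points uncovered. Now fix a
family of facilities that leaves more than $|S|/\gamma$ clients of $S$ uncovered.
By a Chernoff bound, it leaves at most $t/(2\gamma)$ sample points uncovered with
probability at most $e^{-t/(8\gamma)}$. A phase selects $O(h\log\gamma)$
facilities, and there are $e^{O(h\log^2n)}$ such families. For large $C$, the
phase therefore shrinks $S$ by a factor of $\gamma$, except with probability
$1/n$.

So with probability $1-O(1/\log n)$ all phases succeed, and no client remains
uncovered. The number of selected facilities is
$O(h\log\gamma)\cdot\lceil\log n/\log\gamma\rceil=O(\log n)\cdot OPT$.
\end{proof}

Thus, for $B=\lceil\log^cn\rceil$ with any fixed $c\ge10$, a $B$-dissemination
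algorithm can find an $O(\log n)$-approximation of set cover in
$O(\log n/\log\log n)$ rounds, and it needs $\Omega(\log n/\log\log n)$ rounds
for any polylogarithmic ratio.

\section{Concluding Remarks}

For dissemination algorithms with polylogarithmic $B$, the triangle inequality
makes an almost exponential difference. With it, a constant ratio takes
$\mathrm{poly}(\log\log n)$ rounds \cite{HP}. Without it, even a polylogarithmic
ratio takes $\Omega(\log n/\log\log n)$ rounds. A faster solution to MDD cannot
close this gap, since we already charge only one round for it.

Lemma~\ref{lem:normal} uses the fact that a channel \textit{selects} among the
submitted words. We do not know whether the bound survives if channels may
instead return exact sums. The question of \cite{HP} also remains open for
unrestricted $\mathcal{CONGEST}$ algorithms. A positive answer would have to use
the point-to-point links in a way that broadcast, gathering and selection cannot
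simulate.

\end{document}
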